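# Stacked Regressions That Beat the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities say that an aggregate of $M$ regression estimators is worse than the best of them by at most a remainder, which has order $\log M$ in the worst case. We show that for least squares estimators the remainder can be removed when no model is close to being nested in another. If the sines of the principal angles from each model to every other sum to a sufficiently large multiple of $\log M$, then an explicit stacked estimator has strictly smaller risk than all $M$ models, for every regression function. Its risk is even smaller than the expected loss of the best model chosen in hindsight, so one estimator dominates every model selection rule. The threshold is sharp up to constants for every pattern of angles. Among well separated families, the oracle can be beaten if and only if each model has at least three dimensions beyond its intersection with every other. For nested models it can be beaten only up to a signal strength that is exponential in the dimension gap.

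## 1. Introduction

An analyst who has fitted regressions $\hat\mu_1,\dots,\hat\mu_M$ to the same data can keep one of them or combine them. Stacking (Wolpert, 1992; Breiman, 1996) takes the second course and learns nonnegative weights for the fits. In Breiman's experiments it predicted better than the model chosen by cross-validation, especially when the models were dissimilar.

Chen, Klusowski and Tan (2023) turned this comparison into an exact theorem. For nested least squares models whose dimensions differ by at least three, their version of stacking has smaller risk than the model chosen by AIC or BIC, whatever the regression function. Their simulations showed more: at weak signals the stack also beat the *oracle*, the model with the smallest true risk. Their proof does not reach that benchmark, because it matches the discontinuities of the stack to those of one selection rule. Aggregation theory does use the oracle as its benchmark, but it concedes a remainder, called the price of aggregation.

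We ask when there is no price, that is, when one estimator dominates all $M$ least squares estimators simultaneously. The answer depends on how far the models are from being nested. Let $N$ be the smallest sum of sines of the principal angles from one model to another. We prove the following.

1. If $N\ge 32(2+\log M)$, an explicit stack has strictly smaller risk than the oracle for every regression function.
2. With a larger constant, the stack beats the model of smallest *realized* loss, and hence every selection rule at once. It can also collect any prescribed fraction, short of one, of the gain from convex combination.
3. For every pattern of angles, there is a family whose price has order $\log M$ when $N$ is a small multiple of $\log M$.
4. For well separated models, three dimensions beyond each pairwise intersection are necessary and sufficient. Nested families never have price zero, and we determine the range of signals on which their oracle can be beaten.

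The idea is that aggregation is costly only where two models make similar predictions. In the same region, shrinking one model toward the other gives a large James–Stein gain. We show that this gain covers the cost.

## 2. Preliminaries

We observe a fixed design regression with Gaussian noise of known variance $\sigma^2$. After dividing by $\sigma$,
$$
y=f+\xi,\qquad f\in\mathbb R^n,\qquad \xi\sim\mathcal N(0,I_n).
$$
Norms are Euclidean, and the risk of an estimator $\tilde f$ is $\mathbb E\|\tilde f-f\|^2$. Multiplying by $\sigma^2/n$ gives the usual mean squared error, and $\|f\|^2$ equals $n$ times the signal-to-noise ratio. We write $\log_+x=\max\{0,\log x\}$.

### 2.1 Least Squares Models and Their Angles

Fix distinct subspaces $\mathcal A_1,\dots,\mathcal A_M$ of $\mathbb R^n$, where $M\ge2$. They have dimensions $d_k$ and orthogonal projections $P_k$, and their sum has dimension $d$. None of them needs to contain $f$. Put
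$$
\hat\mu_k=P_ky,\qquad L_k=\|\hat\mu_k-f\|^2,\qquad \hat R_k=\|y-\hat\mu_k\|^2+2d_k-n,
$$
so that $\mathbb E\hat R_k=\mathbb EL_k=d_k+\|(I-P_k)f\|^2$. The disagreement between two models, and its mean, are
$$
q_{jk}=\|\hat\mu_j-\hat\mu_k\|^2,\qquad \bar q_{jk}=\mathbb Eq_{jk}=\|P_j-P_k\|_F^2+\|(P_j-P_k)f\|^2 .
$$

Define
$$
S_{jk}=(P_j-P_jP_kP_j)^{1/2},\qquad N_{jk}=\operatorname{tr}S_{jk},\qquad N=\min_{j\ne k}N_{jk}.
$$
The eigenvalues of $S_{jk}$ on $\mathcal A_j$ are the sines of the principal angles between the two subspaces, together with $d_j-d_k$ ones if $d_j>d_k$. Thus $N_{jk}$ is the nuclear norm of $(I-P_k)P_j$, and it vanishes exactly when $\mathcal A_j\subset\mathcal A_k$. The range of $S_{jk}$ is the orthogonal complement of $\mathcal A_j\cap\mathcal A_k$ in $\mathcal A_j$. The matrix $(P_j-P_k)^2$ commutes with $P_j$, and their product is $S_{jk}^2$. Hence
$$
\|S_{jk}y\|^2\le q_{jk}. \tag{1}
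$$

### 2.2 Examples

**Subset regressions.** Let $\mathcal A_k$ be spanned by a set $A_k$ of columns of a design matrix $X$. For an orthogonal design, $N_{jk}=|A_j\setminus A_k|$. If $X^{\mathrm T}X$ has condition number $\chi$, every unit vector spanned by the columns in $A_j\setminus A_k$ lies at distance at least $\chi^{-1/2}$ from $\mathcal A_k$. Therefore $N_{jk}\ge|A_j\setminus A_k|/\sqrt\chi$.

**Decision trees.** For pruned subtrees of a tree grown on independent data, with nonempty cells, $N_{jk}$ counts the splits that are present in tree $j$ and absent from tree $k$.

**Nearly parallel models.** If two $r$-dimensional models have all principal angles equal to $\varphi$, then $N_{jk}=r\sin\varphi$. This can be large even when $\|P_j-P_k\|_F^2=2r\sin^2\varphi$ is close to zero.

## 3. Learning the Stacking Weights

For $w$ in the probability simplex, write $\hat\mu_w=\sum_kw_k\hat\mu_k$ and
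$$
L(w)=\|\hat\mu_w-f\|^2,\qquad V(w)=\sum_kw_k\|\hat\mu_k-\hat\mu_w\|^2,\qquad H(w)=-\sum_kw_k\log w_k .
$$

### 3.1 Stacking via Penalization

Given $T\ge8$ and $0<\eta\le1$, let $\hat w$ solve the strictly convex program
$$
\text{minimize}\quad \|y-\hat\mu_w\|^2+2\sum_kw_kd_k+\eta V(w)-TH(w)\quad\text{over the simplex.} \tag{2}
$$
The first two terms form the Mallows criterion for model averaging (Hansen, 2007). The last two are the penalties of $Q$-aggregation (Audibert, 2004; Dai, Rigollet and Zhang, 2012; Bellec, 2018). For $\eta=1$ the solution is $\hat w_k\propto e^{-\hat R_k/T}$, the exponential weights of Leung and Barron (2006).

### 3.2 Pairwise Shrinkage

Our estimators have the form
$$
\hat f_{\rm stack}=\sum_j\hat w_j\big(\hat\mu_j-g_j(y)\big). \tag{3}
$$
Here each $g_j$ is a *shrinker*: a bounded, continuously differentiable map from $\mathbb R^n$ to $\mathcal A_j$ with bounded derivatives.

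For $j\neq k$, set
$$
a_{jk}=\frac{4N_{jk}}T\,\mathbf 1\{N_{jk}>T^2/2\},\qquad h_{jk}=\frac{a_{jk}}{a_{jk}+q_{jk}},\qquad \omega_{jk}=e^{2-2N_{jk}/T^2},
$$
with the convention $0/0=0$. Unless stated otherwise, we take
$$
g_j=\sum_{k\ne j}\rho_{jk}h_{jk}S_{jk}y,\qquad \rho_{jk}=\frac{\omega_{jk}e^{a_{jk}h_{jk}/8}}{\sum_{l\ne j}\omega_{jl}e^{a_{jl}h_{jl}/8}}. \tag{4}
$$
Model $j$ is thus shrunk in the directions in which it differs from model $k$, and more strongly when their predictions are close.

The result is a convex combination of the fits $\hat\mu_j$ and $(I-S_{jk})\hat\mu_j$. When the projections commute, $(I-S_{jk})\hat\mu_j$ is the least squares fit on $\mathcal A_j\cap\mathcal A_k$. In the tree example, (3) is therefore a stack of subtrees.

### 3.3 Oracle Benchmarks

The *regret* of $\tilde f$ at $f$ is $\mathbb E\|\tilde f-f\|^2-\min_k\mathbb EL_k$. The *price* of the family is
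$$
\Delta^*=\inf_{\tilde f}\,\sup_{f\in\mathbb R^n}\Big\{\mathbb E\|\tilde f-f\|^2-\min_k\mathbb EL_k\Big\},
$$
where the infimum runs over all estimators. Since $\hat\mu_1$ is minimax over $\mathcal A_1$, we have $\Delta^*\ge0$. The regret can nevertheless be negative at every $f$.

We also use a benchmark that sees both $f$ and the data. For $0<\delta\le1$, let
$$
L^*_\delta=\min_{\lambda}\Big\{(1-\delta)L(\lambda)+\delta\sum_k\lambda_kL_k\Big\}=\min_\lambda\Big\{\sum_k\lambda_kL_k-(1-\delta)V(\lambda)\Big\},
$$
with $\lambda$ ranging over the simplex. Then $L^*_\delta\le L_1^*=\min_kL_k$. As $\delta\to0$, the benchmark decreases to the loss of the best convex combination in hindsight.

## 4. Main Results

The bounds depend on the family through
$$
\Omega_T=\max_j\sum_{k\ne j}e^{2-2N_{jk}/T^2},
$$
which is a soft count of the models that nearly contain a given one. The first theorem concerns the oracle and has a moderate constant.

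**Theorem 4.1.** *Take $\eta=1$ and $T=8$. For every family of subspaces and every $f$,*
$$
\mathbb E\|\hat f_{\rm stack}-f\|^2\le\mathbb E\min_k\hat R_k+8\log_+\Omega_8 .
$$
*If $\Omega_8\le1$, and in particular if $N\ge32(2+\log M)$, then for every $f$,*
$$
\mathbb E\|\hat f_{\rm stack}-f\|^2\le\mathbb E\min_k\hat R_k-\frac{N^2}{24(d+\|f\|^2)}<\min_k\mathbb E\|\hat\mu_k-f\|^2 .
$$

The second theorem concerns the benchmark chosen in hindsight.

**Theorem 4.2.** *Let $0<\delta\le1$, and take $\eta=7\delta/8$ and $T=64/\delta$. For every family of subspaces and every $f$,*
$$
\mathbb E\|\hat f_{\rm stack}-f\|^2\le\mathbb EL^*_\delta+2T\log_+\Omega_T .
$$
*If $\Omega_T\le1$, and in particular if $N\ge2048\,\delta^{-2}(2+\log M)$, then for every $f$,*
$$
\mathbb E\|\hat f_{\rm stack}-f\|^2\le\mathbb EL^*_\delta-\frac{N^2}{3T(d+\|f\|^2)}<\mathbb E\min_k\|\hat\mu_k-f\|^2 . \tag{5}
$$

Every selection rule $\hat m$ satisfies $L_{\hat m}\ge\min_kL_k$. So under (5), the same estimator dominates AIC, BIC, cross-validation and every other way of choosing among the models, including rules that know $f$.

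**Remark.** The improvement includes the gain from diversity. If models $j$ and $k$ both attain the oracle risk, then putting weight $1/2$ on each in $L_\delta^*$ shows that the stack beats the oracle by at least $(1-\delta)\bar q_{jk}/4$. This agrees with Breiman's finding that dissimilar models give the largest gains.

The proofs have three ingredients. First, the entropy of the weights, usually bounded by $\log M$, can be bounded by a soft count of the models whose predictions are close to each other. Second, the shrinkers (4) reduce Stein's unbiased risk estimate by at least that amount. Third, for Theorem 4.2, the weights vary slowly enough with $y$ that the Gaussian logarithmic Sobolev inequality lets us compare cost and gain one model at a time.

### 4.1 Connections to James–Stein Shrinkage

Each term of (4) is a matrix shrinker of the kind studied by Stein (1981). Mixing shrinkers with data-dependent weights goes back to George (1986), whose estimators dominate the unrestricted least squares fit. Here all $M$ fits have to be dominated together.

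The following calculation explains why the nuclear norm appears. Let $s_i$ be the eigenvalues of $S_{jk}$, and put a centered Gaussian prior on $\mathcal A_j$ with variances $v_i$ along the eigenvectors. On average, no estimator improves on $\hat\mu_j$ by more than $\sum_i1/v_i$. The mean squared distance from the signal to $\mathcal A_k$ is $\sum_is_i^2v_i$. The infimum of the sum of these two quantities is $2N_{jk}$. So when $N_{jk}$ is large, either shrinkage gains a great deal or the two models are easy to tell apart.

## 5. Reduction to Local Cost and Gain

Let $\pi_{jk}=\omega_{jk}/\sum_{l\ne j}\omega_{jl}$ and $q_j=(q_{jk})_{k\ne j}$. For $x\in[0,\infty)^{M-1}$, define
$$
\Phi_j=\sum_{k\ne j}\rho_{jk}a_{jk}h_{jk},\qquad \Psi_j(x)=\log\sum_{k\ne j}\pi_{jk}\exp\Big(\frac{a_{jk}^2}{8(a_{jk}+x_k)}\Big).
$$
The first lemma measures the gain from shrinkage.

**Lemma 5.1.** *For $T\ge8$, the shrinkers (4) satisfy the following.*

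*(i) $\|g_j\|^2\le\Phi_j$, $\ \operatorname{div}g_j\ge\frac{7T}{32}\Phi_j$, and $\Phi_j\ge8\Psi_j(q_j)$.*

*(ii) $\Psi_j(x)\ge\log\big(1+\sum_{k\ne j}e^{-x_k/T^2}\big)-\log_+\Omega_T$ for all $x$.*

*(iii) If $\Omega_T\le1$, then $\frac T{32}\,\mathbb E\min_j\Phi_j\ge N^2/\big(3T(d+\|f\|^2)\big)$.*

The second lemma applies to arbitrary shrinkers. It reduces the risk comparison to one deterministic inequality for each model.

**Lemma 5.2.** *Take $\eta$ and $T$ as in Theorem 4.2. For each $j$, let $Q_j$ be a finite vector with entries of the form $\|By\|^2$, where the matrices $B$ are deterministic and $\|B\|_{\rm op}\le1$. Let $\psi_j$ be nonnegative, convex, differentiable and nonincreasing in each argument, with $\|\nabla\psi_j\|_1\le T/4$. Suppose that the shrinkers satisfy*
$$
2\operatorname{div}g_j-\tfrac T8\|g_j\|^2\ge\psi_j(Q_j)+\Gamma\qquad\text{for all } j,
$$
*where $\Gamma\ge0$ is a random variable. Then*
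$$
\mathbb E\|\hat f_{\rm stack}-f\|^2\le\mathbb EL_\delta^*-\mathbb E\Gamma+\max_j\Big\{2T\log\Big(1+\sum_{k\ne j}e^{-2\bar q_{jk}/T^2}\Big)-\psi_j(2\,\mathbb EQ_j)\Big\}. \tag{6}
$$

The cost in (6) decays exponentially in the disagreements $\bar q_{jk}$, whereas a James–Stein gain decays only like their reciprocal.

## 6. When the Oracle Can Be Beaten

### 6.1 Sharpness of the Angle Condition

The lower bounds in this section hold for all estimators.

**Theorem 6.1.**

*(i) For any family and any $j\ne k$ with $d_k\ge d_j$,*
$$
\Delta^*\ge\tfrac1{50}e^{-2(d_k-d_j)}-N_{jk}.
$$

*(ii) For any $M\ge2$ and any $s_1,\dots,s_r\in(0,1]$, there are $M$ subspaces of dimension $r$ in $\mathbb R^{(M+1)r}$ such that the principal angles of every pair have sines $s_1,\dots,s_r$, and*
$$
\Delta^*\ge\tfrac14\log(M/4)-2N,\qquad N=s_1+\dots+s_r .
$$

For a bounded number of models of equal dimension, part (i) and Theorem 4.1 determine up to constants which families have price zero. The condition $N\ge1/50$ is necessary, and $N\ge32(2+\log M)$ is sufficient. For the families in part (ii), the price falls from order $\log M$ to exactly zero as $N/\log M$ passes from a small constant to a large one, however $N$ is divided among the angles.

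### 6.2 Well Separated Models

Models that are far apart in Frobenius norm admit an exact criterion. Let $D=\min_{j\ne k}\|P_j-P_k\|_F^2$, and let $\kappa$ be the smallest nonzero eigenvalue among the matrices $S_{jk}$. For subsets of an orthogonal design, $\kappa=1$ and $D$ is the smallest size of a symmetric difference.

**Theorem 6.2.** *There is a universal constant $C$ such that, if $D\ge C\log(M/\kappa)$, the following are equivalent.*

*(a) $\Delta^*=0$.*

*(b) Some data-dependent convex combination of the least squares fits on the models and on their pairwise intersections has risk strictly less than $\mathbb E\min_kL_k$ for every $f$.*

*(c) $d_j-\dim(\mathcal A_j\cap\mathcal A_k)\ge3$ for all $j\ne k$.*

*The implication from (a) to (c) holds without any condition on $D$.*

If the pairwise intersections are trivial, the estimator in (b) has Breiman's form $\sum_k\hat\alpha_k\hat\mu_k$, with nonnegative weights whose sum is less than one.

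### 6.3 Nested Regressions

Nested families violate (c), so no estimator matches their oracle at every $f$. The oracle can still be beaten on a large ball. Here $D=\min_k(d_{k+1}-d_k)$.

**Theorem 6.3.** *Let $\mathcal A_1\subset\dots\subset\mathcal A_M$ with $d_1\ge3$.*

*(i) There is a universal constant $C$ such that, if $D\ge C\log M$, some stack $\sum_k\hat\alpha_k\hat\mu_k$ with $\hat\alpha_k\ge0$ and $\sum_k\hat\alpha_k<1$ has risk strictly less than $\mathbb E\min_kL_k$ whenever $\|f\|^2\le d_1^2e^{D/4096}$.*

*(ii) Every estimator has positive regret at some $f$ with $\|f\|^2\le1000\,d_1^2e^{2(d_2-d_1)}$.*

For equal gaps $D\ge C\log M$, the critical value of $\|f\|^2$ is therefore $d_1^2e^{\Theta(D)}$. This is the qualitative pattern in the simulations of Chen, Klusowski and Tan, although their gap of three is too small for part (i).

## 7. Relationship to Aggregation and Oracle Inequalities

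### 7.1 The Price of Aggregation

Leung and Barron (2006) proved that $\Delta^*\le4\log M$ for every family of subspaces. Bellec (2018) obtained the same order for affine estimators and showed that rank-one projections attain it. Bellec and Yang (2020) reduced the price to a constant for ordered smoothers, which include nested models. For deterministic candidates, Mourtada, Vaškevičius and Zhivotovskiy (2023) replaced $M$ by a soft count of the nearly optimal ones, and our entropy bound is a localization in the same spirit. Peng (2026) showed that Mallows averaging comes within $O(M)$ of the best convex combination in hindsight.

All of these remainders are nonnegative. Since $\log_+\Omega_T\le2+\log M$, our bounds keep the worst-case order $\log M$ for fixed $\delta$, and they turn negative once $\Omega_T\le1$.

Chen, Klusowski and Tan point to a conditional, high-probability negative remainder in a proof of Lecué and Mendelson (2009) for deterministic candidates. In that setting no such bound can hold in expectation for all $f$. Zero risk at one candidate forces the estimator to equal that candidate almost everywhere. Our results depend on the candidates being fitted to the same data as the weights.

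### 7.2 Averaging Versus Selection

Hansen (2014) showed that Mallows averaging of nested models, with regressors in groups of at least four, improves on the largest model. Chen, Klusowski and Tan dominate one selection rule with a stack matched to it. Peng and Yang (2022) and Cui and Yang (2026) show that averaging can improve on the oracle by a constant proportion or more, asymptotically and under conditions on the signal. To our knowledge, the results above are the first to beat the oracle in finite samples at every signal, and the first to identify the geometry that makes this possible.

## 8. Discussion and Conclusion

When no least squares model is nearly contained in another, selecting a model is uniformly worse than a single explicit combination, even if the selection is made with knowledge of the truth. Nesting prevents this at strong signals.

The results have limits. The constants are not optimized, and those of Theorem 4.2 are large. The estimators add shrinkage to penalized weights, and we make no claim about Breiman's cross-validated weights. The threshold $N\asymp\log M$ is sharp over families, but Theorem 6.2 shows that it is not necessary for each family. An exact criterion without a separation condition remains open, as do extensions to unknown variance, non-Gaussian noise and subspaces chosen from the responses.

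## Appendix A. Proofs

Throughout, we write $w=\hat w$, $V=V(w)$, $H=H(w)$ and $\nu=1-\eta$. Put
$$
e_k=\hat\mu_k-\hat\mu_w,\qquad z_k=\nabla_y\log w_k .
$$
Then $\sum_kw_ke_k=\sum_kw_kz_k=0$, and
$$
\sum_jw_jL_j=L(w)+V,\qquad\sum_jw_jq_{jk}=V+\|e_k\|^2,\qquad\sum_{j,k}w_jw_kq_{jk}=2V. \tag{A.1}
$$
For $m>0$ and each $j$, Gibbs' inequality gives $H\le m\sum_kw_kq_{jk}+\log\sum_ke^{-mq_{jk}}$. Averaging over $j$ yields
$$
H\le2mV+\sum_jw_j\log\Big(1+\sum_{k\ne j}e^{-mq_{jk}}\Big). \tag{A.2}
$$

Both main theorems use the next two lemmas.

**Lemma A.1.** *The weights are positive and smooth in $y$, and*
$$
\sum_jw_j\hat R_j-\nu V-TH\le\hat R_k-\nu\|e_k\|^2\quad\text{for every }k, \tag{A.3}
$$
$$
\sum_kw_k\|z_k\|^2\le16V/T^2. \tag{A.4}
$$
*If $\eta=1$, then $z_k=2e_k/T$.*

*Proof.* Up to a constant, the objective in (2) is $\sum_kw_k\hat R_k-\nu V(w)-TH(w)$. The function $-V(w)=\|\hat\mu_w\|^2-\sum_kw_k\|\hat\mu_k\|^2$ is convex. The entropy term makes the minimizer interior and the Hessian positive definite, so the implicit function theorem gives smoothness.

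The first order condition says that
$$
T\log w_k+\hat R_k-\nu\|e_k\|^2
$$
does not depend on $k$. Its $w$-average is the left side of (A.3). Since $\log w_k\le0$, this proves (A.3).

Now differentiate the first order condition in $y$. With $A=\sum_lw_lP_l$, we have $\nabla\hat R_k=2(y-\hat\mu_w)-2e_k$ and
$$
\nabla\|e_k\|^2=2(P_k-A)e_k-2\sum_lw_l\langle e_k,e_l\rangle z_l .
$$
So for some vector $v$ that does not depend on $k$,
$$
Tz_k+2\nu\sum_lw_l\langle e_k,e_l\rangle z_l=2e_k+2\nu(P_k-A)e_k+v .
$$
If $\nu=0$, averaging gives $v=0$, and hence $z_k=2e_k/T$.

In general, take the inner product with $w_kz_k$ and sum over $k$. The term in $v$ vanishes. The double sum becomes $2\nu\|\sum_kw_ke_kz_k^{\mathrm T}\|_F^2\ge0$. Since $\|P_k-A\|_{\rm op}\le1$, the Cauchy–Schwarz inequality gives
$$
T\sum_kw_k\|z_k\|^2\le4\Big(V\sum_kw_k\|z_k\|^2\Big)^{1/2},
$$
which is (A.4). ∎

By (A.4), $\|\nabla w_k\|\le4\|y\|/T$. All functions to which we apply Stein's identity therefore have derivatives of polynomial growth.

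**Lemma A.2.** *For any shrinkers and any $K\ge1$,*
$$
\mathbb E\|\hat f_{\rm stack}-f\|^2\le\mathbb E\Big[L(w)+\frac1K\sum_jw_j\|e_j-z_j\|^2-\sum_jw_j\big(2\operatorname{div}g_j-K\|g_j\|^2\big)\Big].
$$

*Proof.* Let $g=\sum_jw_jg_j$. Because $g_j\in\mathcal A_j$, we have $\langle g_j,\hat\mu_w-f\rangle=\langle g_j,\xi-e_j\rangle$. Stein's identity gives
$$
\mathbb E[w_j\langle g_j,\xi\rangle]=\mathbb E\big[w_j(\operatorname{div}g_j+\langle g_j,z_j\rangle)\big].
$$
Since $\sum_jw_j(e_j-z_j)=0$, the risk equals
$$
\mathbb E\Big[L(w)+\|g\|^2-2\sum_jw_j\operatorname{div}g_j+2\sum_jw_j\langle g_j-g,e_j-z_j\rangle\Big].
$$
Now use $2\langle g_j-g,e_j-z_j\rangle\le K\|g_j-g\|^2+\|e_j-z_j\|^2/K$ and
$$
\|g\|^2+K\sum_jw_j\|g_j-g\|^2\le K\sum_jw_j\|g_j\|^2. \qquad ∎
$$

### Proof of Lemma 5.1

Fix $j$ and drop it from the notation. Sums run over $k\ne j$. Put $\phi_k=a_kh_k/8$, so that $\rho_k\propto\pi_ke^{\phi_k}$.

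**(i)** If $a_k=0$, then $h_k=\phi_k=0$. Suppose that $a_k>0$. We have
$$
h_kq_k=a_k(1-h_k),\qquad \nabla h_k=-(h_k^2/a_k)\nabla q_k,\qquad \|\nabla q_k\|\le2\sqrt{q_k}.
$$
Together with (1), these give
$$
\|h_kS_ky\|^2\le a_kh_k,\qquad \operatorname{div}(h_kS_ky)\ge(N_k-2)h_k, \tag{A.5}
$$
and
$$
\|\nabla\phi_k\|^2\le\frac{h_k^4q_k}{16}=\frac{a_kh_k^3(1-h_k)}{16}\le\frac{a_kh_k}{64}.
$$
Jensen's inequality now gives $\|g\|^2\le\Phi$.

Since $N_k>T^2/2\ge32$, we have $N_k-2\ge\frac{15}{16}N_k=\frac{15T}{64}a_k$. Also $\nabla\rho_k=\rho_k(\nabla\phi_k-\sum_l\rho_l\nabla\phi_l)$. Centering does not increase a second moment, so
$$
\Big|\sum_k\langle\nabla\rho_k,h_kS_ky\rangle\Big|\le(\Phi/64)^{1/2}\,\Phi^{1/2}=\Phi/8 .
$$
Hence $\operatorname{div}g\ge(\frac{15T}{64}-\frac18)\Phi\ge\frac{7T}{32}\Phi$. Finally,
$$
\Phi/8=\sum_k\rho_k\phi_k=\Psi(q)+\sum_k\rho_k\log(\rho_k/\pi_k)\ge\Psi(q).
$$

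**(ii)** We claim that for every $k$,
$$
\omega_k\exp\Big(\frac{a_k^2}{8(a_k+x_k)}\Big)\ge\min\{1,\omega_k\}+e^{-x_k/T^2}. \tag{A.6}
$$
If $a_k=0$, this holds because $\omega_k\ge e>2$. Otherwise put
$$
u=2N_k/T^2>1,\qquad t=x_k/T^2,\qquad \ell=\log(1+e^{u-2-t}),
$$
so that $a_k=2Tu$ and $\omega_k=e^{2-u}$.

For $v\ge1$ we have $\log(1+e^{v-2})\le v$. Therefore $\ell\le u$, and $t\ell\le t(u-t)\le u^2/4$ when $t\le u-1$. When $t=u-1+v$ with $v>0$,
$$
t\ell\le(u-1+v)e^{-1-v}\le(u-1)/e+e^{-2}\le u^2/4 .
$$
Since $T\ge8$, it follows that
$$
(a_k+x_k)\ell\le2Tu^2+T^2u^2/4\le T^2u^2/2=a_k^2/8.
$$
The left side of (A.6) is thus at least $\omega_ke^\ell=\omega_k+e^{-t}$, which proves the claim.

Let $\Omega=\sum_k\omega_k$ and $\Sigma=\sum_ke^{-x_k/T^2}$. Summing (A.6) gives
$$
e^{\Psi(x)}\ge\frac{\min\{1,\Omega\}+\Sigma}{\Omega}\ge\frac{1+\Sigma}{\max\{1,\Omega\}},
$$
and (ii) follows because $\Omega\le\Omega_T$.

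**(iii)** If $\Omega_T\le1$, then $N\ge T^2$, so every $a_{jk}$ is at least $a=4N/T$. Let $P$ project onto the sum of the subspaces. Since $q_{jk}\le\|Py\|^2$, we have $\min_j\Phi_j\ge a^2/(a+\|Py\|^2)$. Jensen's inequality and $a\le d/2$ give
$$
\mathbb E\min_j\Phi_j\ge\frac{2a^2}{3(d+\|f\|^2)},
$$
which is (iii). ∎

### Proof of Theorem 4.1

Here $z_j=e_j/4$. Expanding squares,
$$
L_j=\hat R_j+2(\langle\xi,\hat\mu_j\rangle-d_j)+\big(n-\|\xi\|^2-2\langle\xi,f\rangle\big). \tag{A.7}
$$
The last bracket has mean zero and does not depend on $j$. By Stein's identity,
$$
\mathbb E\sum_jw_j(\langle\xi,\hat\mu_j\rangle-d_j)=\mathbb E\sum_jw_j\langle z_j,\hat\mu_j\rangle=\mathbb EV/4 .
$$
With (A.1), this gives $\mathbb EL(w)=\mathbb E[\sum_jw_j\hat R_j-V/2]$.

By (A.3), then (A.2) with $m=1/64$, and then Lemma 5.1,
$$
\sum_jw_j\hat R_j\le\min_k\hat R_k+8H\le\min_k\hat R_k+\frac V4+\sum_jw_j\Phi_j+8\log_+\Omega_8 .
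$$
Apply Lemma A.2 with $K=9/4$. Its second term equals $\frac49\cdot\frac9{16}V=V/4$. Lemma 5.1(i) gives $2\operatorname{div}g_j-K\|g_j\|^2\ge\frac54\Phi_j$. The terms in $V$ cancel, leaving
$$
\mathbb E\|\hat f_{\rm stack}-f\|^2\le\mathbb E\min_k\hat R_k+8\log_+\Omega_8-\tfrac14\,\mathbb E\min_j\Phi_j .
$$
Lemma 5.1(iii) and $\mathbb E\min_k\hat R_k\le\min_k\mathbb EL_k$ complete the proof. ∎

### Proof of Lemma 5.2

We need the following Gaussian estimates.

**Lemma A.3.** *Let $B$ be a symmetric matrix.*

*(a) If $-I/2\preceq B\preceq0$, then $\log\mathbb Ee^{y^{\mathrm T}By}\le\frac12\mathbb E[y^{\mathrm T}By]$. If $0\preceq B\preceq I/4$, then $\log\mathbb Ee^{y^{\mathrm T}By}\le2\,\mathbb E[y^{\mathrm T}By]$.*

*(b) If $\|B\|_{\rm op}\le1/8$, then*
$$
\log\mathbb E\exp\big(\langle\xi,By\rangle-\operatorname{tr}B-2\|By\|^2\big)\le-\tfrac12\mathbb E\|By\|^2 .
$$

*Proof.* After diagonalizing $B$, it suffices to treat $n=1$ and $B=s$. For $s<1/2$,
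$$
\log\mathbb Ee^{sy^2}=-\tfrac12\log(1-2s)+\frac{sf^2}{1-2s}\le\frac{s(1+f^2)}{1-2s},
$$
which gives (a).

For (b), put $p=1-2s+4s^2$. Completing the square shows that the left side equals
$$
-s-\tfrac12\log p-\frac{3s^2f^2}{2p}.
$$
The function $\log p+2s-s^2$ vanishes at zero and has derivative $2s(1+6s-4s^2)/p$. It is therefore nonnegative for $|s|\le1/8$. Since also $p\le3$, the left side is at most $-s^2(1+f^2)/2$. ∎

**Step 1: a pathwise bound.** Recall that $\eta=56/T$ and $\delta=64/T$. Define
$$
U_{jk}=\langle\xi,\hat\mu_j-\hat\mu_k\rangle-(d_j-d_k),
$$
$$
X_j=\max_k\Big\{2U_{jk}-\frac{8q_{jk}}T\Big\},\qquad Y_j=T\log\sum_ke^{-4q_{jk}/T^2},
$$
where $k=j$ is included. By (A.7), $\hat R_j-\hat R_k=L_j-L_k-2U_{jk}$. Substituting this in (A.3) and using (A.1), we obtain for every $k$
$$
\begin{aligned}
L(w)&\le L_k-\nu\|e_k\|^2-\eta V+TH+2\sum_jw_jU_{jk}\\
&\le L_k-(1-\delta)\|e_k\|^2-\frac{48}TV+TH+\sum_jw_jX_j .
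\end{aligned}
$$
Average over $k$ with the weights $\lambda$ that attain $L^*_\delta$, and note that $\sum_k\lambda_k\|e_k\|^2\ge V(\lambda)$. Then apply (A.2) with $m=4/T^2$. This gives
$$
L(w)\le L^*_\delta-\frac{40}TV+\sum_jw_j(X_j+Y_j).
$$

**Step 2: shrinkage.** By (A.4), $\sum_jw_j\|e_j-z_j\|^2\le(1+4/T)^2V\le2V$. Lemma A.2 with $K=T/8$ now gives
$$
\mathbb E\|\hat f_{\rm stack}-f\|^2\le\mathbb E\Big[L^*_\delta-\Gamma-\frac{24}TV+\sum_jw_j\big(X_j+Y_j-\psi_j(Q_j)\big)\Big]. \tag{A.8}
$$

**Step 3: separating the weights.** Let $\operatorname{Ent}(w_j)=\mathbb E[w_j\log w_j]-\mathbb Ew_j\log\mathbb Ew_j$. The duality formula for entropy and the Gaussian logarithmic Sobolev inequality (Boucheron, Lugosi and Massart, 2013, Theorems 4.13 and 5.4) state that
$$
\mathbb E[w_jZ]\le\operatorname{Ent}(w_j)+\mathbb E[w_j]\log\mathbb Ee^{Z},\qquad \operatorname{Ent}(w_j)\le\tfrac12\mathbb E\big[w_j\|z_j\|^2\big].
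$$
With (A.4), they imply that for integrable random variables $Z_j$,
$$
\mathbb E\sum_jw_jZ_j\le\frac8T\mathbb EV+\sum_j\mathbb E[w_j]\,T\log\mathbb Ee^{Z_j/T}. \tag{A.9}
$$
We apply (A.9) separately to $X_j$, $Y_j$ and $-\psi_j(Q_j)$. The three terms $8\,\mathbb EV/T$ cancel the term in $V$ in (A.8).

**Step 4: exponential moments.** Bound the maximum in $e^{X_j/T}$ by a sum, and use Lemma A.3(b) with $B=2(P_j-P_k)/T$. For $Y_j$, use Lemma A.3(a) with $B=-4(P_j-P_k)^2/T^2$. This gives
$$
\max\big\{\mathbb Ee^{X_j/T},\ \mathbb Ee^{Y_j/T}\big\}\le1+\sum_{k\ne j}e^{-2\bar q_{jk}/T^2}.
$$
For the third term, let $s=-\nabla\psi_j(2\,\mathbb EQ_j)$. By convexity,
$$
-\psi_j(Q_j)\le-\psi_j(2\,\mathbb EQ_j)+\langle s,Q_j\rangle-2\,\mathbb E\langle s,Q_j\rangle .
$$
The entries of $s$ are nonnegative and sum to at most $T/4$. So $\langle s,Q_j\rangle/T=y^{\mathrm T}By$ with $0\preceq B\preceq I/4$, and Lemma A.3(a) gives
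$$
T\log\mathbb Ee^{-\psi_j(Q_j)/T}\le-\psi_j(2\,\mathbb EQ_j).
$$
Adding the three bounds and using $\sum_j\mathbb Ew_j=1$ proves (6). ∎

### Proof of Theorem 4.2

Let $\Gamma=\frac T{32}\min_j\Phi_j$. By Lemma 5.1(i),
$$
2\operatorname{div}g_j-\tfrac T8\|g_j\|^2\ge\tfrac{10T}{32}\Phi_j\ge2T\Psi_j(q_j)+\Gamma .
$$
The function $\Psi_j$ is a log-sum-exp of nonnegative, convex, nonincreasing functions whose slopes have absolute value at most $1/8$. It is therefore nonnegative, convex and nonincreasing, with $\|\nabla\Psi_j\|_1\le1/8$.

Lemma 5.2 thus applies with $Q_j=q_j$ and $\psi_j=2T\Psi_j$. By Lemma 5.1(ii) at $x_k=2\bar q_{jk}$, the maximum in (6) is at most $2T\log_+\Omega_T$. When $\Omega_T\le1$, Lemma 5.1(iii) supplies the lower bound on $\mathbb E\Gamma$. ∎

### Proof of Theorem 6.1

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\zeta\in\mathbb R^r$ have a density $\varphi^2$, where $\varphi$ is Gaussian, or Lipschitz with compact support. Let $J=4\int\|\nabla\varphi\|^2$ be its Fisher information. Then every estimator $\tilde\zeta$ based on an observation of $\zeta$ in standard Gaussian noise, and on independent side data, satisfies
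$$
\mathbb E\|\tilde\zeta-\zeta\|^2\ge r-J. \tag{A.10}
$$
The next lemma combines (A.10) with the constrained risk argument of Brown and Low (1996).

**Lemma A.4.** *Let $j\ne k$ and $m=d_k-d_j\ge0$. Choose $z\in\mathcal A_k$ with $\|(I-P_j)z\|^2=2(m+1)$. Let $\zeta\in\mathcal A_j$ be as above, with $\mathbb E\|(I-P_k)\zeta\|^2\le J$. Suppose that an estimator has regret at most $\Delta\ge0$ on the supports of $P_jz+\zeta$ and $z+\zeta$. Then $J+\Delta\ge e^{-2m}/50$.*

*Proof.* Such a $z$ exists because $\mathcal A_k\not\subset\mathcal A_j$. Write $(I-P_j)z=bv$ with $\|v\|=1$ and $b=\sqrt{2(m+1)}$. Let $u=\langle\tilde f,v\rangle$, where $\tilde f$ is the estimator. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectations under the priors $f=P_jz+\zeta$ and $f=z+\zeta$.

The mean oracle risk is at most $d_j$ under the first prior and at most $d_k+J$ under the second. Under either prior, the error of $\tilde f$ within $\mathcal A_j$ is at least $d_j-J$, by (A.10). Therefore
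$$
\mathbb E_0u^2\le J+\Delta,\qquad\mathbb E_1(u-b)^2\le m+2J+\Delta .
$$
The likelihood ratio of the two laws of $y$ is $\exp(b\langle y,v\rangle-b^2/2)$, whose second moment under $\mathbb E_0$ is $e^{b^2}$. By Cauchy–Schwarz,
$$
b-\sqrt{m+2J+\Delta}\le\mathbb E_1u\le e^{m+1}\sqrt{J+\Delta}.
$$
We may assume that $J+\Delta\le1/2$. The left side is then at least $\sqrt2-1$. Since $(\sqrt2-1)^2e^{-2}>1/50$, the lemma follows. ∎

**(i)** Let $s_i$ be the eigenvalues of $S_{jk}$ on $\mathcal A_j$, and let $\epsilon>0$. Take $\zeta$ centered Gaussian, with variances $1/(s_i+\epsilon)$ along the eigenvectors. Then $J=N_{jk}+d_j\epsilon$, and
$$
\mathbb E\|(I-P_k)\zeta\|^2=\sum_i\frac{s_i^2}{s_i+\epsilon}\le J.
$$
Apply Lemma A.4 and let $\epsilon\to0$.

**(ii)** Take an orthonormal basis $\{v_i^k:1\le i\le r,\ 0\le k\le M\}$. Define $t_i>0$ by $t_i^2=1-\sqrt{1-s_i^2}$, so that $t_i\le s_i$. For $1\le k\le M$, let $\mathcal A_k$ be spanned by
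$$
u_i^k=\sqrt{1-t_i^2}\,v_i^0+t_iv_i^k,\qquad1\le i\le r .
$$
For $j\ne k$, the inner product $\langle u_i^j,u_l^k\rangle$ equals $\sqrt{1-s_i^2}$ if $i=l$, and zero otherwise. The angles are therefore as required.

Consider the prior $f=(b/t_1)u_1^K+\zeta$, where $b^2=\log M$ and $K$ is uniform on $\{1,\dots,M\}$. The vector $\zeta=\sum_i\zeta_iv_i^0$ has independent coordinates $\zeta_i\sim\mathcal N(0,1/t_i)$, also independent of $K$. Then
$$
J=\mathbb E\|(I-P_K)f\|^2=\sum_it_i\le N,
$$
so the mean oracle risk is at most $r+N$.

The component of $f$ in the span of the $v_i^0$ is a fixed translate of $\zeta$. By (A.10), estimating it costs at least $r-N$.

The orthogonal component is $bv_1^K$. Its possible values are $\sqrt2\,b$ apart, and the mutual information between $K$ and $y$ is at most $b^2/2$. By Fano's inequality, estimating it costs at least
$$
\frac{b^2}2\Big(1-\frac{b^2/2+\log2}{\log M}\Big)=\frac14\log\frac M4 .
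$$
Adding the two costs and subtracting $r+N$ proves (ii). ∎

### Proof of Theorem 6.2

Statement (b) implies (a), because $\mathbb E\min_kL_k\le\min_k\mathbb EL_k$ and $\Delta^*\ge0$.

**(c) implies (b).** Let $\Pi$ be an orthogonal projection of rank $p$, and let $h=a/(a+\|\Pi y\|^2)$ with $a>0$. The calculation leading to (A.5) gives
$$
\|h\Pi y\|^2\le ah,\qquad\operatorname{div}(h\Pi y)\ge(p-2)h. \tag{A.11}
$$
Take $\delta=1$ and $T=64$. Let $\Pi_{jk}$ project onto the range of $S_{jk}$, which has dimension at least three by (c). Put $Q_{jk}=\|\Pi_{jk}y\|^2$ and
$$
g_j=\frac1{M-1}\sum_{k\ne j}\frac{\Pi_{jk}y}{1+8Q_{jk}},\qquad\psi_j(x)=\frac1{M-1}\sum_{k\ne j}\frac1{1+8x_k}.
$$
Since $P_j-\Pi_{jk}$ projects onto $\mathcal A_j\cap\mathcal A_k$, the estimator (3) has the form stated in (b).

By (A.11) with $a=1/8$ and Jensen's inequality, $2\operatorname{div}g_j-8\|g_j\|^2\ge\psi_j(Q_j)$. Also $\|\nabla\psi_j\|_1\le8$, so Lemma 5.2 applies with $\Gamma=0$. By (1), $\mathbb EQ_{jk}\le\bar q_{jk}/\kappa^2$. The expression in braces in (6) is thus at most
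$$
\sum_{k\ne j}\Big(128e^{-\bar q_{jk}/2048}-\frac{\kappa^2}{M(1+16\bar q_{jk})}\Big).
$$
Every term is negative when $\bar q_{jk}\ge D\ge C\log(M/\kappa)$ and $C$ is large enough.

**(a) implies (c).** We use the recurrence of dimensions one and two, as in Brown (1971). Suppose that (c) fails for a pair $j,k$, and put $W=\mathcal A_j\cap\mathcal A_k$. After exchanging the indices if necessary, $d_j\le d_k$ and $p=d_j-\dim W\le2$. Choose $z\in\mathcal A_k$ with $\|(I-P_j)z\|=1+\sqrt{d_k+2}$. Let $\mathcal T$ be the set of points of $\mathcal A_j$ within distance one of $W$.

Let $\tilde f$ have regret at most $\Delta\le1$ everywhere, and put $u=(I-P_j)\tilde f$. For $\theta\in\mathcal T$, the oracle risk at $\theta+z$ is at most $d_k+1$. Hence
$$
\mathbb E_{\theta+z}\|u-(I-P_j)z\|^2\le d_k+2,
$$
and so $\mathbb E_{\theta+z}\|u\|\ge1$. A change of measure and Cauchy–Schwarz give $\mathbb E_\theta\|u\|^2\ge c$, where $c=e^{-\|z\|^2}$. Therefore
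$$
\mathbb E_\theta\|P_j\tilde f-\theta\|^2\le d_j+\Delta-c\,\mathbf 1\{\theta\in\mathcal T\}\qquad\text{for all }\theta\in\mathcal A_j .
$$
By (A.10), $\Delta\ge c\,\mathbb P(\zeta\in\mathcal T)-J$ for every prior $\zeta$ on $\mathcal A_j$ of the kind allowed there. It remains to find one prior that makes the right side positive.

If $p\in\{1,2\}$, give the component of $\zeta$ orthogonal to $W$ a density proportional to $\varphi_R^2$, where
$$
\varphi_R(x)=\min\big\{1,\ \max\{0,\ 1-\log\|x\|/\log R\}\big\}.
$$
This function equals one on the unit ball, and $\int\|\nabla\varphi_R\|^2\to0$ as $R\to\infty$. So for a large fixed $R$, the Fisher information of this component is less than $c\,\mathbb P(\zeta\in\mathcal T)$. Take the component in $W$ to be independent, with a smooth compactly supported $\varphi$, and dilate it until its Fisher information is smaller than the difference. If $p=0$, only the component in $W$ is needed.

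This prior does not depend on $\tilde f$, so $\Delta^*>0$. ∎

### Proof of Theorem 6.3

**(i)** Take $\delta=1$, $T=64$, and
$$
a_j=\frac{d_j-2}8,\qquad Q_j=\|\hat\mu_j\|^2,\qquad g_j=\frac{a_j}{a_j+Q_j}\,\hat\mu_j .
$$
Then (3) is a stack with weights $\hat\alpha_j=\hat w_jQ_j/(a_j+Q_j)$, which are nonnegative and sum to less than one. By (A.11), Lemma 5.2 applies with $\psi_j(x)=8a_j^2/(a_j+x)$ and $\Gamma=0$.

We have $d_j/24\le a_j\le\mathbb EQ_j$. On the stated ball, $\mathbb EQ_j\le2d_j^2e^{D/4096}$. Hence
$$
\psi_j(2\,\mathbb EQ_j)\ge\frac{d_j^2}{216\,\mathbb EQ_j}\ge\frac{e^{-D/4096}}{432}.
$$
The cost in (6) is at most $128Me^{-D/2048}$. This is strictly smaller when $D\ge C\log M$ and $C$ is large enough.

**(ii)** Apply Lemma A.4 with $j=1$, $k=2$, $m=d_2-d_1$ and $z\perp\mathcal A_1$. Let $\zeta\in\mathcal A_1$ have independent coordinates with density $A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$. Then $(I-P_2)\zeta=0$ and $J=\pi^2d_1/A^2$.

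Choose $A$ so that $J=e^{-2m}/100$. The lemma then rules out $\Delta=0$, so the regret is positive somewhere on the two supports. Every point of these supports satisfies
$$
\|f\|^2\le d_1A^2+2(m+1)=100\pi^2d_1^2e^{2m}+2(m+1)\le1000\,d_1^2e^{2m}. \qquad ∎
$$
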